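# A SHORT PROOF OF THE SUPPORT RECOVERY BOUNDS FOR GAUSSIAN SENSING CHANNELS WITH APPLICATIONS TO LEARNING GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the theorem of Aeron, Zhao and Saligrama on the number of noisy Gaussian projections that suffice to identify the support of a sparse signal, and we give a short, self-contained proof. Our decoder compares two candidate supports by fitting least squares on their union and summing the magnitudes of the fitted coefficients where they disagree. Each error event is then a tail event of one Gaussian variable, whose variance has an exact inverse chi-square law. The same argument covers (A) i.i.d. channels and (B) correlated channels. It allows real-valued signals with unknown support size, and one draw of the sensing matrix serves all signals. We then deduce the corresponding bound for sparse graphical models.

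**keywords:** Support recovery; Sensing capacity; Compressed Sensing; Least squares; Learning Graphical Models.

## I. INTRODUCTION

In target localization and in the inference of gene networks, the positions of the non-zero components of a signal matter more than their values. One then wants to know how many noisy projections $m$ determine the support of an $n$-dimensional signal with at most $k=\alpha n$ non-zero components.

The main theorem of Aeron, Zhao and Saligrama [1, Lemma 3.2, Theorems 3.1 and 3.2] gives three answers, for signals bounded away from zero on their support.

1. For the i.i.d. Gaussian channel at fixed SNR, $m=\mathcal O(\alpha n\log n)$ suffices.
2. For the same channel, $m=\mathcal O(\alpha n)$ suffices with $SNR=\mathcal O(\log n)$.
3. For a correlated channel whose covariance has condition number $\kappa$, and for small $\alpha$, $m=\mathcal O(\kappa^2\alpha n\log n)$ suffices.

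The argument in [1] rests on the restricted isometry property (RIP). It is written out for binary signals, and the extensions are stated or outlined. The subsequent paper [2] treats the worst real-valued signal for a given matrix, using the smallest singular values of submatrices.

Several other proofs are known, all based on comparing the residual sums of squares of two supports. Wainwright [3] conditions on the noise, applies tail bounds for non-central chi-square variables, and separates cases by the overlap of the supports. The shortest proof we know is that of Rahnama Rad [4], for i.i.d. channels, a fixed signal and a known support size. It needs the moment generating function of an indefinite quadratic form, the spectrum of a difference of two projections, and a convexity argument over the overlap. An unknown support size is handled by adding a tuned penalty. This is done in [5] for deterministic matrices under an eigenvalue assumption, and by Gao and Aragam [6] for correlated Gaussian matrices. In particular, for a fixed signal the order of our bound (5) is already in [3], [6].

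In this paper we simplify the proof by changing the decoder. The statements in [1], like its definition of sensing capacity, allow any decoder. We choose one whose error events are covered by events *linear* in the noise. The proof then needs the triangle inequality, the Gaussian tail bound, the chi-square moment generating function and the binomial theorem. It uses no RIP, nets, singular value estimates or quadratic forms in the noise, and it has no cases.

Two of the ingredients are borrowed. Fitting on the union of two candidates and comparing coefficients with half the minimum amplitude is the basis of the DICE algorithm of Misra, Vuffray and Lokhov [7]. Selection by pairwise contests goes back to Le Cam and Birgé, and Gao, Tai and Aragam [8] use it for support recovery with a quadratic score. DICE tests coefficients one at a time. The step that we have not found in earlier work is to *sum* them over the symmetric difference of the candidates. This makes the error exponent proportional to the number of disagreements, so that the union bound becomes a product.

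We first prove one non-asymptotic error bound. We then read off the three statements above and the graphical model result [1, Theorem 4.1]. The separate $\ell_2$ bound for LASSO in [1] is not treated here.

## II. PROBLEM SET-UP

We observe $\mathbf G\in\mathbb R^{m\times n}$ and

$$\mathbf Y=\mathbf G\mathbf X+\mathbf N/\sqrt{SNR}.$$

The rows of $\mathbf G$ are i.i.d. $\mathcal N(0,\Sigma)$, and $\mathbf N\sim\mathcal N(0,I_m)$ is independent of $\mathbf G$. The extreme eigenvalues of $\Sigma$ are $0<\sigma_{\min}\le\sigma_{\max}$. For $n\ge2$, $1\le k\le n$ and $\beta>0$, the signal is an arbitrary member of

$$\Xi=\{\mathbf X\in\mathbb R^n:\ |\mathrm{supp}\,\mathbf X|\le k,\ \ |X_i|\ge\beta\text{ for all }i\in\mathrm{supp}\,\mathbf X\}.$$

Binary signals are included, with $\beta=1$. We use the worst-case error criterion of [2].

**Definition 2.1:** The error probability of a decoder $\hat S=\hat S(\mathbf G,\mathbf Y)$ is

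$$P_e=\mathbb E_{\mathbf G}\,\sup_{\mathbf X\in\Xi}\Pr(\hat S\ne\mathrm{supp}\,\mathbf X\mid\mathbf G).$$

This dominates the error probability for every fixed signal and for every prior on $\Xi$.

Throughout, logarithms are natural, $m\ge 2k$, and

$$\alpha=k/n,\qquad r=m-2k+1,\qquad \rho=\beta^2\sigma_{\min}SNR.$$

For a set of indices $U$, let $\mathbf G_U$ be the corresponding columns of $\mathbf G$, and let $\Sigma_U$ be the corresponding principal submatrix of $\Sigma$. Vectors supported in $U$ are identified with elements of $\mathbb R^U$. Almost surely, every $\mathbf G_U$ with $|U|\le2k$ has full column rank.

## III. SUPPORT RECOVERY

### III-A. Decoder and Error Bound

A *candidate* is a set of at most $k$ indices. Given distinct candidates $A$ and $B$, put $U=A\cup B$ and form the least squares fit $\hat{\mathbf X}=(\mathbf G_U^\top\mathbf G_U)^{-1}\mathbf G_U^\top\mathbf Y$. We say that $A$ *beats* $B$ if

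$$\sum_{i\in A\setminus B}\Big(|\hat X_i|-\frac\beta2\Big)>\sum_{i\in B\setminus A}\Big(|\hat X_i|-\frac\beta2\Big).\tag{1}$$

Two candidates cannot beat each other, so at most one beats all the rest. The decoder returns that candidate, or the empty set if there is none. Like maximum likelihood over $\Xi$, it is an exhaustive search whose only parameters are $k$ and $\beta$.

We need one classical fact [9, Theorem 3.2.12].

**Lemma 3.1:** Let $|U|\le 2k$ and $0\ne s\in\mathbb R^U$. Then

$$Z_{U,s}=\frac{s^\top\Sigma_U^{-1}s}{s^\top(\mathbf G_U^\top\mathbf G_U)^{-1}s}$$

is chi-square with $m-|U|+1\ge r$ degrees of freedom. Hence $\mathbb E\,e^{-tZ_{U,s}}\le(1+2t)^{-r/2}$ for $t\ge0$.

*Proof:* See section V-A. ■

**Theorem 3.1:** For every $\varepsilon>0$ the decoder above satisfies

$$P_e\le\Big[\big(1+2e^{-\varepsilon\rho r/8}\big)^n-1\Big]+\Big(\frac{5n}{k}\Big)^{2k}(e\varepsilon)^{r/2}.\tag{2}$$

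*Proof:* Fix $\mathbf X\in\Xi$ with support $S$.

*Step 1: reduction to linear events.* If the decoder errs, then $S$ fails to beat some candidate $B\ne S$. Put $D=S\triangle B$, $l=|D|$ and $U=S\cup B=S\cup D$. Since $S\subseteq U$, the error of the fit on $U$ is

$$\mathbf W=\hat{\mathbf X}-\mathbf X=(\mathbf G_U^\top\mathbf G_U)^{-1}\mathbf G_U^\top\mathbf N/\sqrt{SNR}.$$

We have $|\hat X_i|\ge\beta-|W_i|$ on $S\setminus B$ and $|\hat X_i|=|W_i|$ on $B\setminus S$. The failure of (1) therefore forces $\sum_{i\in D}|W_i|\ge\beta l/2$. Thus some $s\in\{0,\pm1\}^n$ with support $D$ satisfies

$$s^\top\mathbf W\ge\beta l/2.\tag{3}$$

Since $S$ is fixed, $s$ determines $D$, $l$ and $U$. So there is at most one event (3) for each non-zero $s$.

*Step 2: the noise.* Given $\mathbf G$, the variable $s^\top\mathbf W$ is a centered Gaussian with variance

$$\frac{s^\top(\mathbf G_U^\top\mathbf G_U)^{-1}s}{SNR}=\frac{s^\top\Sigma_U^{-1}s}{SNR\;Z_{U,s}}\le\frac{l}{\sigma_{\min}\,SNR\;Z_{U,s}}.$$

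The Gaussian tail bound $Q(x)\le e^{-x^2/2}$, $x\ge0$, gives

$$\Pr\big(s^\top\mathbf W\ge\beta l/2\mid\mathbf G\big)\le e^{-\rho\, l\, Z_{U,s}/8}.\tag{4}$$

Call $\mathbf G$ *good* if $Z_{U,s}\ge\varepsilon r$ for all $|U|\le2k$ and all non-zero $s\in\{0,\pm1\}^U$. This condition does not involve $\mathbf X$. Put $q=e^{-\varepsilon\rho r/8}$. For good $\mathbf G$, summing (4) over $s$ bounds the conditional error probability of every $\mathbf X\in\Xi$ by

$$\sum_{l=1}^n\binom nl2^lq^l=(1+2q)^n-1.$$

*Step 3: the matrix.* Markov's inequality and Lemma 3.1 with $t=1/(2\varepsilon)$ give

$$\Pr(Z_{U,s}<\varepsilon r)\le e^{r/2}(1+1/\varepsilon)^{-r/2}\le(e\varepsilon)^{r/2}.$$

With $\theta=2k/(3n)<1$, the number of pairs $(U,s)$ is at most

$$\sum_{j\le2k}\binom nj3^j\le\theta^{-2k}(1+3\theta)^n\le(e/\theta)^{2k}\le(5n/k)^{2k}.$$

Hence the last term of (2) bounds the probability that $\mathbf G$ is not good. ■

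The remaining upper bounds are substitutions into (2).

**Corollary 3.1:** Let $0<\delta<1$. Then $P_e\le\delta$ whenever

$$m\ge2k+\max\Big\{4k\log\frac{5n}k+2\log\frac2\delta,\ \ \frac{60}{\rho}\log\frac{8n}\delta\Big\}.\tag{5}$$

*Proof:* Take $\varepsilon=e^{-2}$. Since $8e^2<60$, we have $q\le\delta/(8n)$, so the first term of (2) is at most $e^{\delta/4}-1\le\delta/2$. The second term is $(5n/k)^{2k}e^{-r/2}\le\delta/2$. ■

**Remark 3.1:** For a fixed signal, which is the setting of [3], [4], [6], good matrices need not be introduced. Averaging (4) over $\mathbf G$ by Lemma 3.1 gives directly

$$\Pr(\hat S\ne S)\le\sum_{l=1}^{2k}\binom nl2^l\Big(1+\frac{l\rho}4\Big)^{-r/2}.$$

This has the same form as the union bound in [4]. Here it holds for every $\Sigma$, without knowledge of $|S|$, $\Sigma$ or $SNR$.

### III-B. IID Sensing Channel

Following [1], let $\Sigma=I_n/n$, so that $\rho=\beta^2SNR/n$.

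**Lower Bound:** We first settle how the $\mathcal O(\cdot)$ notation must be read. For $k<n$, a standard application of Fano's inequality (section V-B) shows that every decoder has

$$P_e\ge1-\frac{m\beta^2SNR/(2n)+\log2}{\log(n-k+1)}.\tag{6}$$

Thus $m\cdot SNR$ must be at least of order $n\log n/\beta^2$, however small $\alpha$ is. The constants in statements 1 and 2 of the introduction therefore have to depend on $\alpha$. This agrees with [1, section II], where $\alpha$ is held constant under this normalization.

**Upper Bound:** The next result proves both statements and makes the dependence explicit.

**Theorem 3.2:** Consider the i.i.d. channel with any $\alpha=k/n\in(0,1]$.

(a) With an absolute implied constant, $P_e\le1/n$ is achieved with

$$m=\mathcal O\Big(\alpha n\log\frac5\alpha+\frac{n\log n}{\beta^2SNR}\Big).$$

For fixed $\alpha$ and $\beta$, this is $\mathcal O(\alpha n\log n)$ at fixed $SNR$, and $\mathcal O(\alpha n)$ at $SNR=\log n$.

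(b) If $m=4\alpha n$ and $SNR\ge1500\,\alpha^{-3}\beta^{-2}\log n$, then $P_e\le(e^{2/n}-1)+e^{-\alpha n}$.

*Proof:* For (a), put $\delta=1/n$ in (5) and note that $k\log(5n/k)\ge\log n$.

For (b), take $\varepsilon=(\alpha/(5e))^2$ in (2). Since $r\ge2k$ and $200e^2<1500$,

$$\frac{\varepsilon\rho r}8\ge\frac{\alpha^3\beta^2SNR}{100e^2}\ge2\log n.$$

The first term of (2) is therefore at most $e^{2/n}-1$. Since $e\varepsilon<1$, the second is at most $(5/\alpha)^{2k}(e\varepsilon)^k=e^{-k}$. ■

Together with (6), part (a) shows that the best sensing rate $n/m$ for exact recovery has order $1/\log n$ when $\alpha<1$, $\beta$ and $SNR$ are fixed.

**Remark 3.2:** For a matrix signal with $n$ columns in $\Xi$, apply (5) to each column with $\delta=n^{-2}$. The orders in (a) do not change. Hence $\log^2n$ can be replaced by $\log n$ in [1, Remark 3.2].

### III-C. Correlated Channel

Now let $\Sigma$ be arbitrary, normalized as in [1] by $\sigma_{\max}=1$, and put $\kappa=\sigma_{\max}/\sigma_{\min}$.

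**Theorem 3.3:** For every $\alpha=k/n\in(0,1]$, and with an absolute implied constant, $P_e\le1/n$ is achieved with

$$m=\mathcal O\Big(\alpha n\log\frac5\alpha+\frac{\kappa\log n}{\beta^2SNR}\Big).$$

In particular, for fixed $\beta$ and $SNR$, $m=\mathcal O(\kappa^2\alpha n\log n)$ suffices, uniformly in $\alpha$ and $\Sigma$.

*Proof:* Put $\rho=\beta^2SNR/\kappa$ and $\delta=1/n$ in (5). The last claim follows from $\alpha n\ge1$ and $\kappa\ge1$. ■

This proves statement 3, without the assumption that $\alpha$ is small.

**Remark 3.3:** If one normalizes by $\sigma_{\max}=1/n$ to match the i.i.d. channel, then $\rho=\beta^2SNR/(\kappa n)$. For fixed $\alpha$, $\beta$ and $SNR$, (5) then gives $m=\mathcal O(\kappa\,\alpha n\log n)$.

## IV. LEARNING GAUSSIAN GRAPHICAL MODELS

Suppose we have $T$ independent samples from $\mathcal N(\mu,\Sigma)$ on $p=|V|\ge2$ nodes, with $\mu$ and $\Sigma$ unknown. The edges of the graph are the non-zero off-diagonal entries of $\Lambda^0=\Sigma^{-1}$. Assume that all degrees are at most $d$, where $1\le d<p$, and that $\sigma_{\max}/\sigma_{\min}\le\kappa$. Assume also that the normalized entries

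$$\lambda_{vw}=\Lambda^0_{vw}\big/\sqrt{\Lambda^0_{vv}\Lambda^0_{ww}}$$

satisfy $|\lambda_{vw}|\ge\beta$ on every edge.

**Theorem 4.1:** Let $0<\delta<1$. The graph can be recovered exactly with probability at least $1-\delta$ whenever

$$T\ge2d+1+\max\Big\{4d\log\frac{5p}d+2\log\frac{2p}\delta,\ \ \frac{60\kappa^2}{\beta^2}\log\frac{8p^2}\delta\Big\}.\tag{7}$$

*Proof:* Multiply the $T\times p$ data matrix on the left by a $(T-1)\times T$ matrix whose rows are orthonormal and orthogonal to $(1,\dots,1)$. The result has $m=T-1$ i.i.d. $\mathcal N(0,\Sigma)$ rows.

Fix a node $v$. Let $\mathbf Y$ be column $v$ and let $\mathbf G$ consist of the other columns. By Gaussian conditioning, the model of section II holds with

$$n=p-1,\qquad k=d,\qquad X_w=-\Lambda^0_{vw}/\Lambda^0_{vv},\qquad SNR=\Lambda^0_{vv}.$$

The support of $\mathbf X$ is the neighborhood of $v$. The diagonal entries of $\Lambda^0$ lie in $[1/\sigma_{\max},1/\sigma_{\min}]$. Hence $SNR\ge1/\sigma_{\max}$, and on the support

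$$|X_w|=|\lambda_{vw}|\sqrt{\Lambda^0_{ww}/\Lambda^0_{vv}}\ge\beta/\sqrt\kappa.$$

The row covariance of $\mathbf G$ is a principal submatrix of $\Sigma$, so its eigenvalues are at least $\sigma_{\min}$. Running the decoder with $\beta/\sqrt\kappa$ in place of $\beta$, we get $\rho\ge\beta^2/\kappa^2$. Now apply Corollary 3.1 with $\delta/p$ and sum over $v$. ■

**Remark 4.1:** For fixed $\beta$ and $\delta=1/p$, (7) gives $T=\mathcal O\big((d+\kappa^2)\log p\big)$. This implies the bound $\mathcal O(\kappa^2d\log^2p)$ stated without proof in [1, Theorem 4.1]. The condition number need not be known, since the decoder may use the largest $\kappa$ allowed by (7).

**Remark 4.2:** The bound $\mathcal O(d\beta^{-2}\log p)$ of [7] does not involve $\kappa$. It is better than (7) when $\kappa^2\gg d$, and (7) is better for weak edges when $\kappa^2\ll d$.

## V. APPENDIX

### V-A. Proof of Lemma 3.1

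Let $O$ be an orthogonal matrix whose first column is $\Sigma_U^{-1/2}s/\|\Sigma_U^{-1/2}s\|$. The matrix $H=\mathbf G_U\Sigma_U^{-1/2}O$ has i.i.d. standard normal entries, and

$$1/Z_{U,s}=[(H^\top H)^{-1}]_{11}.$$

By the Schur complement formula, $Z_{U,s}$ is the squared distance from the first column of $H$ to the span of the other columns. That span is independent of the first column and almost surely has dimension $|U|-1$. So $Z_{U,s}$ is chi-square with $\nu=m-|U|+1$ degrees of freedom, and $\mathbb E\,e^{-tZ_{U,s}}=(1+2t)^{-\nu/2}\le(1+2t)^{-r/2}$. ■

### V-B. Proof of Equation (6)

This bound is not used in any of the upper bounds. Set $k-1$ known components of $\mathbf X$ to $\beta$. Set one further component $J$ to $\beta$, with $J$ uniform over the other $n-k+1$ positions, and let the rest be zero.

After the known part is subtracted, the observation given $\mathbf G$ and $J$ has law $\mathcal N(\beta\mathbf G_J,I_m/SNR)$. Mutual information is at most the average divergence from any fixed law. Choosing $\mathcal N(0,I_m/SNR)$ gives

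$$I(J;\mathbf Y\mid\mathbf G)\le\tfrac12\beta^2SNR\;\mathbb E\|\mathbf G_J\|^2=\frac{m\beta^2SNR}{2n}.$$

The support determines $J$, and $J$ is independent of $\mathbf G$. Fano's inequality therefore gives $P_e\ge1-\big(I(J;\mathbf Y\mid\mathbf G)+\log2\big)/\log(n-k+1)$, and (6) follows. ■
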